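# Near-Optimal Estimation of the Fréchet Distance Between Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fréchet Inception Distance (FID) equals the squared Fréchet (2-Wasserstein) distance $W_2^2$ when both embedding distributions are Gaussian. Chen, Li, Tian and Zhu showed that it can then be estimated from $O(d)$ samples. Real embeddings are multimodal, and with only two modes the FID can vanish while $W_2^2$ has order $d$. We estimate $W_2^2$ itself from $n$ unlabeled samples of each of two unknown Gaussian mixtures. The components need not be separated, and their covariances may be singular.

1. For $k$-component mixtures with covariances $\preceq I$, we give an efficiently computable formula for $W_2^2$ with additive error $8\log k$, in every dimension.
2. Once $n\gtrsim d$, we estimate $W_2^2$ in polynomial time with error $d/\sqrt n+1$.
3. The minimax error is $d/\sqrt n$ for every $n\gtrsim d$.

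The last two statements hide factors polynomial in $\log n$ and in the inverse of the smallest mixing weight. Thus the normalized distance $W_2^2/d$ can be estimated at the parametric rate from a nearly linear number of samples, although the mixtures have $\Theta(kd^2)$ parameters.

## 1 Introduction

Generative models are ranked by how far the law $Q$ of their embedded outputs lies from the law $P$ of embedded data. The standard benchmark rests on the squared Fréchet distance
$$W_2^2(P,Q):=\min_{x\sim P,\;y\sim Q}\mathbb E\|x-y\|^2 .$$
Without structural assumptions, its minimax estimation error in high dimension is roughly $n^{-2/d}$ [NR22, MN24]. The FID [HRU+17] therefore replaces $P$ and $Q$ by Gaussians with the same first two moments. For Gaussian data, Chen, Li, Tian and Zhu [CLTZ26] proved that the plug-in FID has bias of order $d^2/n$. They also showed that high-order debiasing reaches the optimal rate as soon as $n\gtrsim d$.

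Image embeddings, however, are multimodal [JRV+24], and then the FID can be far from the distance it represents. The laws $P=\mathcal N(0,\frac12I)$ and $Q=\frac12\mathcal N(0,I)+\frac12\mathcal N(0,0)$ have FID zero and $W_2^2\asymp d$. Debiasing cannot repair this error.

Gaussian mixtures are the natural model for such data, but they present three obstacles.

- $W_2^2$ has no closed form.
- Learning a mixture in total variation takes about $kd^2$ samples [ABH+20].
- Statistical query algorithms need $d^{\Omega(k)}$ time to learn one [DKS17].

This leads to our question.

> *Can the true Fréchet distance between multimodal distributions be estimated at the optimal rate from nearly linearly many samples?*

### 1.1 Our results

We answer yes for Gaussian mixtures. We normalize the covariances to be $\preceq I$ and the means to have norm at most $\sqrt d$, so that $W_2^2=O(d)$. All mixing weights are at least $\alpha$. In this overview we suppress powers of $\alpha^{-1}\log n$.

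1. **A dimension-free approximation (Theorem 1).** Replacing the squared Euclidean cost by a cost built from Gaussian Kantorovich potentials changes the transport value by at most $8\log k$. The new problem has only $k^2$ dual parameters on each side.
2. **An efficient estimator (Theorem 2).** From $n\gtrsim d$ unlabeled samples of each mixture, we estimate $W_2^2$ to error $d/\sqrt n+1$ in time $\mathrm{poly}(n)$. The exponent does not depend on $k$.
3. **The minimax rate (Theorem 3, Propositions 1 and 2).** The optimal error is $d/\sqrt n$ for all $n\gtrsim d$. The efficient estimator is therefore optimal for $d\lesssim n\lesssim d^2$.

In particular, $d+\delta^{-2}$ samples suffice to estimate $W_2^2/d$ to error $\delta$.

| Method | Data | Error for $W_2^2$ |
|---|---|---|
| Debiased FID [CLTZ26] | Gaussian | $\sqrt{d/n}$ |
| Exact FID | mixtures | $\Omega(d)$ |
| Exact mixture-Wasserstein distance [CGT19, DD20] | mixtures | $\Omega(\sqrt d)$ |
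| Plugging in empirical means and covariances | mixtures | $\Omega(d^2/n)$, already for one component [CLTZ26] |
| Theorem 2 (polynomial time) | mixtures | $d/\sqrt n+1$ |
| Theorem 3 | mixtures | $d/\sqrt n$ |
| Lower bound | two components | $d/\sqrt n$ |

The faster Gaussian rate in the first row cannot survive a second mode. By Proposition 2, it fails even when the weights are known and the FID is promised to be zero.

We have not optimized the suppressed powers, which are large. We do not treat $n\ll d$, and we report no experiments.

### 1.2 Our techniques

**Keeping the first-order term.** Label each point by its component. A coupling of $P$ and $Q$ splits into cells indexed by pairs of labels. Conditioning on the other point's label costs at most $\log k$ in relative entropy. By Talagrand's inequality, the marginals in a cell are therefore within distance $O(\sqrt{\log k})$ of Gaussians, on average.

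The triangle inequality would turn this into an error of $\sqrt{d\log k}$ in the squared distance. We instead keep the Gaussian Kantorovich potentials in the cost, which captures the first-order change exactly. The remainder is quadratic and is $O(\log k)$. The same argument lets several components share a label, at a price equal to their *squared* discrepancy.

**Clustering without learning.** It is thus enough to group components whose whitened covariances differ by $d/\sqrt n$ in squared Frobenius norm. For $n\ll d^2$, this is far below the error $d^2/n$ with which a covariance can be learned. We reach it by power iteration on the matrices $zz^\top$. The iterates may correlate only weakly with a difference of covariances, but that suffices to separate components. Three scales coincide at $d/\sqrt n$: the clustering threshold, the price of not clustering, and the minimax error. This is why no separation assumption is needed.

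**Debiasing the transport map.** The new cost depends on Gaussian transport matrices, so we must debias these as well as the FID values. We show that each quadratic form of a transport matrix is holomorphic in relative perturbations of both covariances, with no dependence on their condition numbers. Extrapolation of logarithmic order then gives relative error $n^{-1/2}$.

### 1.3 Related work

**FID estimation and debiasing.** Our starting point is [CLTZ26]. Odunlami [Odu26] gives an exactly unbiased estimator for two unknown Gaussians. Section 5 combines the extrapolation idea of [CF20] with the relative perturbations and polarization identity used in [CLTZ26]. High-order debiasing of smooth functionals is well established; see [Kol22, CK26].

**Transport between mixtures.** The mixture-Wasserstein distance [CGT19, DD20] matches components, using their pairwise FIDs as costs. It was proposed for model evaluation in [LOW+23]. It is an upper bound on $W_2^2$, and it can be too large by order $\sqrt d$. For $\mathcal N(0,I)$ against the equal mixture of $\mathcal N(\pm\sqrt d\,e_1,I)$ it equals $d$, whereas coupling by the sign of the first coordinate costs $d+2-2\sqrt{2d/\pi}$. Our sampling bound follows the lower complexity adaptation principle of [HSM24].

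**Clustering and testing.** Recursive whitening and splitting appears in [BV08], and clustering by relative Frobenius separation in [BDH+20]. The threshold $\sqrt{p/n}$ for squared separation of means in $\mathbb R^p$ is known [GV19, Nda22], and we use it with $p\asymp d^2$. Power iteration with fresh batches is studied in [MCJ13, HP14]. Proposition 2 adapts a construction of Diakonikolas and Kane [DK21].

## 2 Preliminaries

### 2.1 Notation

The symbol $\lesssim$ hides universal constants. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. We set $\gamma:=\mathcal N(0,I_d)$.

For measures $R,R'$ of equal mass, $\mathrm{OT}_c(R,R')$ is the infimum of $\int c\,d\pi$ over their couplings. For the squared Euclidean cost we write $\mathrm{OT}_2$. For a function class $\mathcal G$, let $\|R-R'\|_{\mathcal G}:=\sup_{g\in\mathcal G}|\int g\,d(R-R')|$. Running times count real arithmetic operations, with eigendecomposition available in polynomial time.

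### 2.2 Problem definition

**Model 1.** We observe $n\ge3$ independent samples from each of two unknown Gaussian mixtures $P,Q$ on $\mathbb R^d$. Component memberships are not observed.

**Assumption 1.** For a known $\alpha\in(0,\frac14]$, every component has weight at least $\alpha$, mean of norm at most $\sqrt d$, and covariance between $0$ and $I$.

**Problem 1.** Under Model 1 and Assumption 1, output $\widehat W$ such that $|\widehat W-W_2^2(P,Q)|\le\epsilon$ with probability at least $\frac23$.

Put $\Lambda:=\alpha^{-1}\log n$. We write $x\lessapprox y$ if $x\le\Lambda^Cy$ for a universal constant $C$. Appendix A proves two lower bounds.

**Proposition 1.** No estimator solves Problem 1 with $\epsilon<d/(150\sqrt n)$, even if $P=\gamma$ and $Q$ has two components.

**Proposition 2.** There is a universal $c>0$ such that, for even $d$ and $d\le n\le cd^2$, no estimator solves Problem 1 with $\epsilon\le cd/\sqrt n$. This holds even if $P=\mathcal N(0,\frac12I)$ and $Q$ is an equal mixture of two centered Gaussians whose FID to $P$ is zero.

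### 2.3 Standard facts

**Fact 1** (variance formula and hypercontractivity; [Jan97, Chapter 5]). Let $z$ be Gaussian with $\mathbb Ezz^\top\preceq KI$, and let $V$ be symmetric. Then $X=z^\top Vz$ has standard deviation $\sigma\le\sqrt2K\|V\|_F$. For $t\ge2$, we have $\|X-\mathbb EX\|_t\le(t-1)\sigma$ and $\Pr[|X-\mathbb EX|>et\sigma]\le e^{-t}$.

**Fact 2** ([Ver18, Section 4.7]). Let $z$ be a Gaussian mixture with weights at least $\alpha$ and $\mathbb Ezz^\top=I$. Each component has second moment $\preceq I/\alpha$. Hence $z$ is $O(\alpha^{-1/2})$-sub-Gaussian, and $\mathbb E\langle z,v\rangle^4\le3/\alpha^2$ for unit $v$. With probability $1-2e^{-t}$, the empirical second moment $\widehat M$ of $m$ samples satisfies
$$\|\widehat M-I\|\lesssim\alpha^{-1}\Big(\sqrt{\tfrac{d+t}m}+\tfrac{d+t}m\Big).$$

**Fact 3** ([Tal96]). If $N$ is Gaussian with covariance $\preceq KI$, then $W_2^2(R,N)\le2K\,\mathrm{KL}(R\|N)$ for every probability measure $R$.

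**Fact 4** (Kantorovich duality; [Vil03, Section 1.1]). Let $c$ be a continuous cost on Polish spaces with $|c|\le2M$. Then
$$\mathrm{OT}_c(R,R')=\sup_{0\le u\le4M}\Big\{\int u\,dR+\int u^c\,dR'\Big\},\qquad u^c(y):=\inf_x\,(c(x,y)-u(x)).$$

**Fact 5** ([ABH+20]). A mixture of $k$ nonsingular Gaussians can be learned to total variation distance $\eta$, with probability $1-\delta$, from $kd^2\eta^{-2}\,\mathrm{polylog}(kd/(\eta\delta))$ samples.

## 3 Approximating $W_2^2$ by Gaussian Potentials

This section needs no lower bound on the weights. Section 3.1 constructs the new cost, and Section 3.2 bounds its sampling error.

### 3.1 A piecewise Gaussian cost

For $A,B\succ0$, let
$$T(A,B):=A^{1/2}(A^{1/2}BA^{1/2})^{-1/2}A^{1/2}.$$
This is the unique positive definite solution of $TBT=A$. Hence $T(A,B)^{-1}=T(B,A)$.

A *labeled mixture* $P$ is the law of a pair $(a,x)$. Here $x$ comes from a mixture $\sum_ip_iN_i$ of at most $k$ nonsingular Gaussians, and the label $a=a(i)$ is a function of the component. Several components may share a label.

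A *frame* assigns to each of at most $k$ labels a center $\mu_a$ and a matrix $A_a\succ0$. The whitened point is $\xi:=A_a^{-1/2}(x-\mu_a)$. For $Q$ we write $(b,y)$, $(\nu_b,B_b)$ and $\zeta$. Labels can be attached to any coupling of the positions, so $\mathrm{OT}_2(P,Q)=W_2^2(P,Q)$.

**Definition 1.** Let $\kappa\ge1$. A labeled mixture is *$(\kappa,\Gamma)$-regular* for a frame if every $A_a\preceq\kappa I$ and, under each component,
$$\mathbb E\xi\xi^\top\preceq\kappa I,\qquad W_2^2(\mathrm{Law}(\xi),\gamma)\le\Gamma .$$

Given two frames, put $T_{ab}:=T(A_a,B_b)$ and
$$\begin{aligned}
\phi_{ab}(x)&:=\|x-\nu_b\|^2-\tfrac12\|\mu_a-\nu_b\|^2-(x-\mu_a)^\top T_{ab}^{-1}(x-\mu_a),\\
\psi_{ab}(y)&:=\|y-\mu_a\|^2-\tfrac12\|\mu_a-\nu_b\|^2-(y-\nu_b)^\top T_{ab}(y-\nu_b).
\end{aligned}\tag{1}$$
Our cost on labeled points is $c((a,x),(b,y)):=\phi_{ab}(x)+\psi_{ab}(y)$.

**Lemma 1.** Let $C_{ab}:=(A_a^{1/2}B_bA_a^{1/2})^{1/2}$. Then $(x-\mu_a)^\top T_{ab}^{-1}(x-\mu_a)=\xi^\top C_{ab}\xi$. Moreover, for an orthogonal matrix $O_{ab}$,
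$$\|x-y\|^2-c((a,x),(b,y))=(\xi-O_{ab}\zeta)^\top C_{ab}(\xi-O_{ab}\zeta).$$

*Proof.* Drop the subscripts, and let $u=x-\mu$ and $v=y-\nu$. Expanding the left side gives
$$u^\top T^{-1}u+v^\top Tv-2\langle u,v\rangle=(u-Tv)^\top T^{-1}(u-Tv).$$
The matrix $O:=A^{-1/2}TB^{1/2}$ is orthogonal because $TBT=A$. We have $u-Tv=A^{1/2}(\xi-O\zeta)$ and $A^{1/2}T^{-1}A^{1/2}=C$, which gives both claims. ∎

We state the main comparison for submeasures, since Section 6 needs this form.

**Proposition 3.** Let $P,Q$ be $(\kappa,\Gamma)$-regular, and let $P^*\le P$ and $Q^*\le Q$ have the same mass $\eta>0$. Then
$$0\le\mathrm{OT}_2(P^*,Q^*)-\mathrm{OT}_c(P^*,Q^*)\le4\kappa\eta\Big(\sqrt\Gamma+\sqrt{2\kappa\log(k/\eta)}\Big)^2 .$$

*Proof.* The lower bound follows from Lemma 1.

For the upper bound, fix any coupling of $P^*$ and $Q^*$. Let $\pi_{ab}$ be the mass of the cell with labels $(a,b)$, and let $P_{ab},Q_{ab}$ be its normalized marginals. The $c$-cost of a cell depends only on these marginals. We may therefore recouple within each cell without changing the $c$-cost.

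Let $w_{ab}$ and $w'_{ab}$ be the $W_2$ distances from the whitened $P_{ab}$ and $Q_{ab}$ to $\gamma$. We have $C_{ab}\preceq\kappa I$, and $\gamma$ is rotation invariant. By Lemma 1, the best recoupling thus has squared Euclidean cost at most the $c$-cost plus
$$\kappa\sum_{a,b}\pi_{ab}(w_{ab}+w'_{ab})^2.\tag{2}$$

The measure $\pi_{ab}P_{ab}$ has a density in $[0,1]$ with respect to $\sum_{i:a(i)=a}p_iN_i$. Multiplying each summand by this density gives
$$\pi_{ab}P_{ab}=\sum_{i:a(i)=a}\theta_{ib}R_{ib},\qquad\theta_{ib}R_{ib}\le p_iN_i,$$
where the $R_{ib}$ are probability measures. Thus $\mathrm{KL}(R_{ib}\|N_i)\le\log(p_i/\theta_{ib})$. By Fact 3 and regularity, the whitened $R_{ib}$ is within distance $\sqrt\Gamma+\sqrt{2\kappa\log(p_i/\theta_{ib})}$ of $\gamma$.

We have $\sum_{i,b}\theta_{ib}=\eta$ and $\sum_{i,b}p_i\le k$. Jensen's inequality gives
$$\sum_{i,b}\theta_{ib}\log(p_i/\theta_{ib})\le\eta\log(k/\eta).$$
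Convexity of $W_2^2(\cdot,\gamma)$ and Minkowski's inequality now yield
$$\Big(\sum_{a,b}\pi_{ab}w_{ab}^2\Big)^{1/2}\le\sqrt\eta\Big(\sqrt\Gamma+\sqrt{2\kappa\log(k/\eta)}\Big).$$
The same bound holds for $w'_{ab}$. Substitute both into (2) and take the infimum over couplings. ∎

### 3.2 Sampling error of the new cost

Suppose that all centers have norm at most $2\kappa\sqrt d$. This is automatic for regular mixtures whose component means have norm at most $\sqrt d$, since each such mean is within distance $\kappa$ of its center.

Let $M:=C\kappa^2d\log n$ for a large universal $C$. Clip $\phi,\psi$ to $[-M,M]$ to obtain $\bar\phi,\bar\psi$ and the corresponding cost $\bar c$. Define
$$\mathcal G:=\Big\{(b,y)\mapsto\min_a\,(\bar\psi_{ab}(y)+\lambda_{ab})\;:\;\lambda_{ab}\in[-5M,5M]\Big\}.$$
Define $\mathcal F$ symmetrically from $\bar\phi$.

**Lemma 2.** Let $P,Q$ be $(\kappa,\Gamma)$-regular.

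1. For $P^*\le P$ and $Q^*\le Q$ of equal mass, $|\mathrm{OT}_c(P^*,Q^*)-\mathrm{OT}_{\bar c}(P^*,Q^*)|\le2Mn^{-10}$.
2. For measures of equal mass, $|\mathrm{OT}_{\bar c}(R,R')-\mathrm{OT}_{\bar c}(R,R'')|\le\|R'-R''\|_{\mathcal G}$. The analogous bound in the first argument holds with $\mathcal F$.
3. Let $\widehat P,\widehat Q$ be the empirical laws of $m\le n$ labeled samples. With probability $1-O(n^{-9})$,
$$\|\widehat P-P\|_{\mathcal F}+\|\widehat Q-Q\|_{\mathcal G}+|\mathrm{OT}_c(\widehat P,\widehat Q)-\mathrm{OT}_c(P,Q)|\lesssim Mk\sqrt{\tfrac{\log n}m}.$$

*Proof.* By Lemma 1, $Z:=\max_b|\phi_{ab}(x)|\le3\kappa\|\xi\|^2+40\kappa^2d$. Fact 1 gives $\Pr[Z>M]\le n^{-10}$ and $\mathbb E(Z-M)_+\le Mn^{-10}$. The same holds for $\psi$. This proves the first claim.

For the second, take any $u$ as in Fact 4. Then
$$u^{\bar c}(b,y)=\min_a\,(\bar\psi_{ab}(y)+\lambda_{ab}),\qquad\lambda_{ab}:=\inf_x\,(\bar\phi_{ab}(x)-u(a,x))\in[-5M,M].$$
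So $u^{\bar c}\in\mathcal G$, and the claim follows from duality.

For the third, functions in $\mathcal G$ are bounded by $6M$ and are $1$-Lipschitz in $\lambda$ for the sup norm. A grid of mesh $M/m$ has at most $(11m)^{k^2}$ points. Hoeffding's inequality and a union bound control $\|\widehat Q-Q\|_{\mathcal G}$, and likewise $\|\widehat P-P\|_{\mathcal F}$. No sample is clipped, except with probability $2n^{-9}$. The first two claims then bound the last term. ∎

**Theorem 1.** Let $P,Q$ be mixtures of at most $k$ Gaussians with nonsingular covariances $\preceq I$. Give each component its own label, and use its mean and covariance as the frame. Then
$$\mathrm{OT}_c(P,Q)\le W_2^2(P,Q)\le\mathrm{OT}_c(P,Q)+8\log k .$$
If the parameters are given and the means have norm at most $\sqrt d$, then $W_2^2(P,Q)$ can be computed to error $8\log k+1$, with probability $\frac23$, in time $\mathrm{poly}(d,k)$.

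*Proof.* Apply Proposition 3 with $\kappa=\eta=1$ and $\Gamma=0$. For the algorithm, draw $m=n=C(kd)^3$ labeled samples and solve the assignment problem $\mathrm{OT}_c(\widehat P,\widehat Q)$. By Lemma 2, its sampling error is at most $1$ for large $C$. ∎

## 4 Clustering Without Learning

We now construct labels and frames from data. Put $k:=\lfloor1/\alpha\rfloor$.

First add independent $\mathcal N(0,I/n)$ noise to every sample. This moves each law by at most $\sqrt{d/n}$ in $W_2$, so it changes $W_2^2$ by $O(d/\sqrt n)$. From now on all covariances are therefore nonsingular and $\preceq2I$.

A *batch* consists of $m$ fresh samples, where $d\Lambda^{C_1}\le m\le n$ and $C_1$ is a sufficiently large universal constant.

### 4.1 The gap test

Consider a mixture with weights at least $\alpha$, and a real function $h$ with mean $h_i$ under component $i$. Its *spread* is $\mathrm{spr}(h):=\max_{i,j}(h_i-h_j)$. We say that $h$ has *width* $w$ if $\Pr[|h-h_i|>w]\le n^{-10}$ under each component $i$.

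The *gap test* sorts the values of $h$ on a batch. If two consecutive values differ by more than $4w$, it returns their midpoint $t$ as a cut. A cut is *valid* if every $|h_i-t|>w$ and there are means $h_i$ on both sides of $t$.

**Lemma 3.** If $h$ has width $w$, then with probability $1-2n^{-9}$ the following holds. Any returned cut is valid, and if no cut is returned then $\mathrm{spr}(h)\le6kw$.

*Proof.* Except with probability $ke^{-\alpha m}+mn^{-10}\le2n^{-9}$, every component appears in the batch and every value is within $w$ of its component mean. A returned cut is more than $2w$ from every value, so it is valid.

Otherwise, the values lie in at most $k$ intervals of length $2w$, and consecutive gaps are at most $4w$. Their range is at most $2kw+4(k-1)w$. The spread exceeds this by at most $2w$. ∎

### 4.2 Finding a separating quadratic

Set $w:=100\Lambda$, $L:=3dw$ and $J:=\lceil\log_2L\rceil+1$.

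**Algorithm 1: Split.** The input is sample access to a mixture, whose points we denote by $y$.

1. Let $\nu$ be the mean of one batch. Let $\widehat B$ be the average of $(y-\nu)(y-\nu)^\top$ over another. Put $z:=\widehat B^{-1/2}(y-\nu)$.
2. Start a candidate list with $y\mapsto\langle v,y\rangle$, where $v$ is a top unit eigenvector of $\widehat B$.
3. Write $Y:=zz^\top-z'z'^\top$ for independent copies $z,z'$. Perform $\lceil40\alpha^{-2}\log n\rceil$ independent runs. Each run starts from $V:=Y/\|Y\|_F$ and repeats the following $J$ times:
   - add $y\mapsto z^\top Vz$ to the list;
   - form $V^+:=\frac1m\sum_{r=1}^m\langle V,Y_r\rangle Y_r$ from fresh copies $Y_r$;
   - replace $V$ by $V^+/\|V^+\|_F$.
4. Apply the gap test with width $w$ to each candidate. Return the first cut found. If there is none, declare a leaf.

Let $B:=\mathbb E(y-\nu)(y-\nu)^\top$, with $\nu$ held fixed.

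**Proposition 4.** With probability at least $1-\alpha/100$, either Split returns a valid cut, or it declares a leaf and the following holds. When all components receive one label, the mixture is $(\kappa,\Gamma)$-regular with $\kappa\lessapprox1$, where

- $\Gamma\lessapprox1+d/\sqrt m$ for the frame $(\nu,B)$;
- $\Gamma\lessapprox1+d^2/m$ for the frame $(\nu,\widehat B)$.

*Proof.* **Whitening.** Let $\Sigma$ be the covariance of the mixture. We have $\mathbb E\|\Sigma^{-1/2}(\nu-\mathbb Ey)\|^2=d/m$. Hence $B\preceq2\Sigma$, except with probability $d/m$. By Fact 2, except with probability $2n^{-10}$,
$$\|B^{-1/2}\widehat BB^{-1/2}-I\|\le\rho,\qquad\rho\lessapprox\sqrt{d/m},\qquad\rho\le\tfrac12.\tag{3}$$
Condition on these events. The second moment $M_i$ of $z$ under component $i$ is then $\preceq2I/\alpha$. Every candidate has width $w$, by Fact 1 and the Gaussian tail bound. We may therefore apply Lemma 3 to all the gap tests.

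If the linear candidate gives no cut, then $v^\top\Sigma v\le2+(6kw)^2$. It follows that
$$\|B\|\le2v^\top\widehat Bv\le6v^\top\Sigma v\lessapprox1,\tag{4}$$
and likewise $\|\widehat B\|\lessapprox1$.

**The population operator.** Let $\mathcal C(V):=\mathbb E[\langle V,Y\rangle Y]$, a positive semidefinite operator on symmetric matrices. Let $\lambda$ be its top eigenvalue and $U$ a corresponding unit eigenvector. Write $\mathrm{spr}(V):=\max_{i,j}\langle V,M_i-M_j\rangle$.

Condition on the components of $z$ and $z'$, and use Fact 1. For $\|V\|_F=1$ this gives
$$\alpha\,\mathrm{spr}(V)\le\|\langle V,Y\rangle\|_2\le\|\langle V,Y\rangle\|_4\le\mathrm{spr}(V)+w.\tag{5}$$
Similarly, $\|Y\|_F\le\|z\|^2+\|z'\|^2$ is at most $L$ in $L^4$. It is also at most $L$ with probability $1-2n^{-10}$, given the two components.

Put $s:=7kw$ and $\beta:=2\sqrt J$. We claim that if
$$\lambda\ge\lambda_0:=64\beta^2s^2+\frac{8\beta sL}{\alpha\sqrt m},$$
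then each run produces a candidate of spread greater than $6kw$ with probability at least $\alpha^2/4$.

**Initialization.** By (5),
$$\mathrm{spr}(U)\ge\sqrt\lambda-w,\qquad\|\langle U,Y\rangle\|_4\le2\sqrt\lambda/\alpha .$$
With probability at least $\alpha^2/2$, the initial pair comes from the two components attaining $\mathrm{spr}(U)$ and satisfies
$$\langle U,Y\rangle\ge\sqrt\lambda-3w\ge\sqrt\lambda/2,\qquad\|Y\|_F\le L .$$
The overlap $o:=|\langle U,V\rangle|$ then starts at or above $\sqrt\lambda/(2L)\ge1/L$.

**One iteration.** Suppose that $o\ge\sqrt\lambda/(2L)$ and $\mathrm{spr}(V)\le6kw$. Then $\|\langle V,Y\rangle\|_4\le s$ by (5). Conditionally on $V$, Cauchy–Schwarz gives
$$\mathbb E\langle U,V^+\rangle=\lambda\langle U,V\rangle,\qquad\mathrm{Var}\langle U,V^+\rangle\le\frac{4s^2\lambda}{\alpha^2m}.$$
Since $\|\mathcal C(V)\|_F^2\le\lambda\langle V,\mathcal C(V)\rangle\le\lambda s^2$, we also have
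$$\mathbb E\|V^+\|_F^2\le s^2(\lambda+L^2/m).$$
By Chebyshev's and Markov's inequalities, except with probability $2/\beta^2=1/(2J)$,
$$|\langle U,V^+\rangle|\ge\lambda o-\frac{2\beta s\sqrt\lambda}{\alpha\sqrt m}\ge\frac{\lambda o}2,\qquad\|V^+\|_F\le\beta s\Big(\sqrt\lambda+\frac L{\sqrt m}\Big)\le\frac\lambda4 .$$
Both final inequalities use $\lambda\ge\lambda_0$. The overlap therefore doubles. It cannot double $J$ times, because $2^J>L$ and $o\le1$. This proves the claim.

**Leaves.** If $\lambda\ge\lambda_0$, the probability that every run fails is at most $n^{-10}$. Outside this event and the failure events of Lemma 3, a leaf is declared only when $\lambda<\lambda_0$. In that case (5) gives
$$\Delta^2:=\max_{i,j}\|M_i-M_j\|_F^2\le\lambda_0/\alpha^2\lessapprox1+d/\sqrt m .$$

Whiten a component by either frame. Let $\theta$ be its mean, $S$ its covariance, and $M'=S+\theta\theta^\top$. Then $M'\preceq2I/\alpha$, so $\|\theta\|^2\le2/\alpha$. Using $|\sqrt x-1|\le|x-1|$,
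$$W_2^2(\mathcal N(\theta,S),\gamma)=\|\theta\|^2+\|S^{1/2}-I\|_F^2\le\|\theta\|^2+\big(\|M'-I\|_F+\|\theta\|^2\big)^2.\tag{6}$$
For the frame $(\nu,B)$, the matrices $M'$ average to $I$, and (3) gives $\|M'-I\|_F\le2\Delta$. For the frame $(\nu,\widehat B)$, (3) gives $\|M'-I\|_F\le\Delta+2\rho\sqrt d$. Together with (4), this proves both regularity claims.

The total failure probability is at most $d/m+n^{-7}\le\alpha/100$. ∎

### 4.3 The tree of cuts

Apply Split recursively. A valid cut divides the components into two nonempty groups, so the tree has fewer than $2k$ nodes. To obtain a batch at a node, route fresh samples through the existing cuts. Each node has mass at least $\alpha$, so $2m/\alpha$ samples suffice, except with probability $e^{-\Omega(m)}$. We abort if either limit is exceeded.

For the analysis, route each sample according to its hidden component. Batches are then exactly i.i.d. from submixtures with weights at least $\alpha$. This agrees with the actual routing of all fresh samples, except with probability $nk\cdot n^{-10}$.

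Build one tree for $P$ and one for $Q$, and use the leaves as labels. With probability at least $0.95$, Proposition 4 holds at every leaf and all fresh samples receive the correct label. Below we work with the ideal routing and condition on the success of both trees.

All our procedures together use at most $m\Lambda^{C_2}$ samples, for a universal $C_2$ that does not depend on $C_1$. We take $m:=\lfloor n/\Lambda^{C_2}\rfloor$.

## 5 Debiasing the Transport Maps

### 5.1 Estimating a transport matrix

Let $A,B\succ0$ be the second moment matrices of two Gaussian mixtures with weights at least $\alpha$. Draw $\ell:=\lceil\frac14\log_2n\rceil$ batches from each. For $S\subseteq[\ell]$, let $\widehat A_S,\widehat B_S$ be the empirical second moments of the batches in $S$. Define
$$\widehat T:=\sum_{\varnothing\ne S\subseteq[\ell]}\omega_S\,T(\widehat A_S,\widehat B_S),\qquad\omega_S:=\frac{(-1)^{\ell-|S|}|S|^\ell}{\ell!}.\tag{7}$$

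**Proposition 5.** Let $T=T(A,B)$. There is an event $\mathcal E$ of probability at least $1-n^{-8}$ such that, for every fixed $v\in\mathbb R^d$,
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,|v^\top(\widehat T-T)v|\big]\lesssim\frac{v^\top Tv}{\alpha\sqrt m}.$$

We first bound $T$ under complex perturbations. For a pair $X=(E,F)$ of symmetric matrices, put $\|X\|:=\max\{\|E\|,\|F\|\}$ and
$$A_E:=A^{1/2}(I+E)A^{1/2},\qquad B_F:=B^{1/2}(I+F)B^{1/2}.$$

**Lemma 4.** The function $f(X):=v^\top T(A_E,B_F)v$ extends holomorphically to complex symmetric pairs with $\|X\|<\frac13$. There it satisfies $|f|\le2v^\top Tv$.

*Proof.* The spectral theorem for $A^{1/2}BA^{1/2}$ gives
$$T(A,B)=\frac2\pi\int_0^\infty N_t^{-1}\,dt,\qquad N_t:=B+t^2A^{-1}.$$
Write $(I+E)^{-1}=I+E'$, so that $\|E'\|\le\frac12$. The $d\times2d$ matrix $G:=N_t^{-1/2}[B^{1/2},\,tA^{-1/2}]$ satisfies $GG^\top=I$, and
$$N_t^{-1/2}(B_F+t^2A_E^{-1})N_t^{-1/2}=I+G\,\mathrm{diag}(F,E')\,G^\top .$$
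The right side is within $\frac12$ of $I$ in operator norm. Hence
$$|v^\top(B_F+t^2A_E^{-1})^{-1}v|\le2v^\top N_t^{-1}v .$$
The integrand is thus holomorphic in $X$ and dominated by an integrable function. Integrating proves both claims. ∎

*Proof of Proposition 5.* Let $X_r$ be the pair of whitened empirical errors from the $r$-th batches. These pairs are independent and centered. The term of (7) indexed by $S$ evaluates $f$ at $X_S:=|S|^{-1}\sum_{r\in S}X_r$.

By Fact 2, $\mathbb E\|X_r\|\le\frac1{100}$, and the event $\mathcal E:=\{\max_r\|X_r\|\le\frac1{100}\}$ has the stated probability.

Put $K:=2v^\top Tv$, and expand $f=\sum_{j\ge0}f_j$ into homogeneous polynomials. Cauchy's estimate gives $|f_j(X)|\le K(3\|X\|)^j$. By polarization, the symmetric $j$-linear form $H_j$ of $f_j$ has norm at most $K3^jj^j/j!\le K(3e)^j$.

We have $\sum_S|\omega_S|\le(2e)^\ell$. On $\mathcal E$, the terms of degree above $\ell$ therefore contribute at most $K(2e\cdot0.03)^\ell\le K/\sqrt n$.

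For $0\le j\le\ell$, consider the homogeneous polynomial of degree $\ell$
$$q(t_1,\dots,t_\ell):=\Big(\sum_rt_r\Big)^{\ell-j}f_j\Big(\sum_rt_rX_r\Big).$$
Its value at the indicator vector of $S$ is $|S|^\ell f_j(X_S)$. By inclusion–exclusion, the alternating sum of these values is the coefficient of $t_1\cdots t_\ell$. Hence
$$\sum_S\omega_Sf_j(X_S)=\binom\ell j^{-1}\sum_{r_1<\dots<r_j}H_j[X_{r_1},\dots,X_{r_j}].\tag{8}$$
For $j=0$, this equals $f(0)=v^\top Tv$.

A linear functional of norm one on pairs has the form $\langle G_1,E\rangle+\langle G_2,F\rangle$, where the nuclear norms of $G_1$ and $G_2$ sum to one. Diagonalize $G_1,G_2$ and use the fourth moment bound in Fact 2. The value of the functional at $X_r$ then has $L^2$ norm at most $\sqrt3/(\alpha\sqrt m)$. Conditioning on all but one argument in (8) gives, for $j\ge1$,
$$\mathbb E\big|H_j[X_{r_1},\dots,X_{r_j}]\big|\le K(3e)^j\,100^{-(j-1)}\frac{\sqrt3}{\alpha\sqrt m}.$$
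Summing this geometric series completes the proof. ∎

### 5.2 The estimator

**Algorithm 2: Estimating $W_2^2$.**

1. Build the two trees of Section 4.3, with leaf centers $\mu_a$ and $\nu_b$.
2. For each pair of leaves, apply (7) to fresh samples of $x-\mu_a$ and $y-\nu_b$ to obtain $\widehat T_{ab}$. Exchange the roles of the two leaves to obtain $\widehat T^-_{ab}$.
3. Define $\widehat\phi,\widehat\psi$ and $\widehat c$ by (1), with $\widehat T^-_{ab}$ and $\widehat T_{ab}$ in place of $T_{ab}^{-1}$ and $T_{ab}$.
4. Label one fresh batch from each distribution, giving $\widehat P$ and $\widehat Q$. Return the assignment cost $\widehat W:=\mathrm{OT}_{\widehat c}(\widehat P,\widehat Q)$.

**Theorem 2.** There is a universal constant $C$ such that, if $n\ge d\Lambda^C$, Algorithm 2 runs in time $\mathrm{poly}(n)$ and solves Problem 1 with
$$\epsilon=\Lambda^C\Big(\frac d{\sqrt n}+1\Big).$$

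*Proof.* Let $A_a,B_b$ be the exact second moments of the leaves about their centers, and let $c$ be the cost of these frames. Propositions 3 and 4 give
$$|W_2^2(P,Q)-\mathrm{OT}_c(P,Q)|\lessapprox1+d/\sqrt m .$$
By Lemma 2, with probability $1-O(n^{-9})$,
$$|\mathrm{OT}_c(P,Q)-\mathrm{OT}_c(\widehat P,\widehat Q)|\lessapprox d/\sqrt m .$$
Comparing the two costs under any coupling gives
$$|\mathrm{OT}_c(\widehat P,\widehat Q)-\widehat W|\le\int\sum_b|\widehat\phi_{ab}-\phi_{ab}|\,d\widehat P+\int\sum_a|\widehat\psi_{ab}-\psi_{ab}|\,d\widehat Q.\tag{9}$$

The last batches are independent of the estimated matrices. Apply Proposition 5 with $v=y-\nu_b$, and note that
$$\mathbb E[v^\top T_{ab}v\mid b]=\mathrm{Tr}(T_{ab}B_b)=\mathrm{Tr}(C_{ab})\le\kappa d .$$
Argue symmetrically for $x-\mu_a$. On the intersection of the at most $2k^2$ events $\mathcal E$, the right side of (9) has expectation $O(k\kappa d/(\alpha\sqrt m))$. By Markov's inequality, it is $\lessapprox d/\sqrt m$ with probability $0.9$.

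The failure probabilities, including that of the trees, sum to less than $\frac13$. Since $n\lessapprox m$, the error bound follows.

Formula (7) has fewer than $2n^{1/4}$ terms. The remaining steps are matrix operations and one $m\times m$ assignment problem, so the running time is polynomial. ∎

## 6 The Minimax Rate

For $n\le d^2$, Theorem 2 already matches Proposition 1. For larger $n$ we must remove its additive term.

Learning the mixtures to total variation distance $\eta\approx d/\sqrt n$ is not enough by itself, since moving mass $\eta$ can cost $\eta d$. The next lemma shows that this factor of $d$ is confined to the small class $\mathcal G$.

**Lemma 5.** In the setting of Section 3.2, let $P,Q,Q'$ be $(\kappa,\Gamma)$-regular, with $Q$ and $Q'$ sharing a frame. Let $\eta$ be the total variation distance between the labeled laws $Q$ and $Q'$. Then
$$|W_2^2(P,Q')-W_2^2(P,Q)|\le\|Q'-Q\|_{\mathcal G}+8\kappa\eta\big(\Gamma+2\kappa\log(k/\eta)\big)+4Mn^{-10}.$$

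*Proof.* Assume $\eta>0$. The measures $Q^-:=(Q-Q')_+\le Q$ and $Q^+:=(Q'-Q)_+\le Q'$ both have mass $\eta$. Let $\pi$ be an optimal coupling of $P$ and $Q$, and put $r:=dQ^-/dQ$. Then $r\pi$ couples some $P^*\le P$ with $Q^-$.

Keep $(1-r)\pi$, and replace $r\pi$ by an optimal coupling of $P^*$ with $Q^+$. The result couples $P$ with $Q'$. Since $c\le\|x-y\|^2$,
$$W_2^2(P,Q')-W_2^2(P,Q)\le\mathrm{OT}_2(P^*,Q^+)-\mathrm{OT}_c(P^*,Q^-).$$
Proposition 3 bounds $\mathrm{OT}_2(P^*,Q^+)-\mathrm{OT}_c(P^*,Q^+)$ by the middle term of the claim. Lemma 2 gives
$$\mathrm{OT}_c(P^*,Q^+)-\mathrm{OT}_c(P^*,Q^-)\le\|Q^+-Q^-\|_{\mathcal G}+4Mn^{-10},$$
and $Q^+-Q^-=Q'-Q$. Exchanging $Q$ and $Q'$ gives the other direction. ∎

**Theorem 3.** There is a universal constant $C$ such that, for every $n\ge d\Lambda^C$, the optimal error $\epsilon^\star$ in Problem 1 satisfies
$$\frac d{150\sqrt n}\le\epsilon^\star\le\Lambda^C\frac d{\sqrt n}.$$

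*Proof.* The lower bound is Proposition 1. By Theorem 2, we may assume $n>d^2$.

Build the trees, and now use the observed frames $(\mu_a,\widehat A_a)$ and $(\nu_b,\widehat B_b)$. By Proposition 4, $P$ and $Q$ are $(\kappa,\Gamma)$-regular for known values $\kappa,\Gamma\lessapprox1$. The classes $\mathcal F$ and $\mathcal G$ are also known.

Apply Fact 5 to one batch from each leaf, and estimate the leaf weights by their frequencies. This gives a labeled law $P^\circ$. Draw another labeled batch, with empirical law $\widehat P$. By Fact 5, Hoeffding's inequality and Lemma 2, there is a known $\delta\lessapprox d/\sqrt n$ such that, with probability $0.99$,
$$\mathrm{TV}(P,P^\circ)\le\delta,\qquad\|P-\widehat P\|_{\mathcal F}\le\delta .$$

Select any $(\kappa,\Gamma)$-regular labeled mixture $P'$ that satisfies both inequalities with $2\delta$ in place of $\delta$. Because $P$ is feasible with slack, the selection can be made from a countable dense family. Select $Q'$ in the same way, and output $W_2^2(P',Q')$.

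The laws $P$ and $P'$ are within $3\delta$ in both distances, and so are $Q$ and $Q'$. Apply Lemma 5 once in each argument, and use $\eta\log(k/\eta)\le\eta\log(kn)+1/n$. This gives
$$|W_2^2(P',Q')-W_2^2(P,Q)|\lessapprox d/\sqrt n .\qquad∎$$

We make no efficiency claim for this last estimator. We leave open which errors below $1$ can be reached in polynomial time, and the optimal dependence on $\alpha$.

## A Information-Theoretic Lower Bounds

Both proofs use Le Cam's method. Suppose that two hypotheses have target values more than $2\epsilon$ apart. A solution of Problem 1 then gives a test whose two error probabilities sum to at most $\frac23$. This is impossible if the laws of the data are at total variation distance less than $\frac13$.

*Proof of Proposition 1.* Let $Q_t:=(1-t)\gamma+t\,\mathcal N(0,\frac14I)$ and $g(t):=W_2^2(\gamma,Q_t)$. The function $g$ is convex, and $g(0)=0$. Comparing second moments gives
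$$g(\tfrac12)\ge d\big(1-\sqrt{5/8}\big)^2\ge d/25 .$$
For $\delta:=1/(6\sqrt n)$, convexity yields
$$g(\tfrac12+\delta)-g(\tfrac12)\ge2\delta\,g(\tfrac12)\ge\frac d{75\sqrt n}.$$
Both mixtures satisfy Assumption 1. Revealing the component shows that $\mathrm{KL}(Q_{1/2+\delta}\|Q_{1/2})\le4\delta^2$. By Pinsker's inequality, the $n$-sample laws are at total variation distance at most $\sqrt2/6<\frac13$. ∎

*Proof of Proposition 2.* We double all covariances, which doubles $W_2^2$, so that $P=\gamma$.

Let $D$ be a diagonal sign matrix of trace zero. Put $S:=O^\top DO$, with $O$ Haar distributed on $SO(d)$. Let $\tau^2=\theta:=c_0/\sqrt n$ for a small constant $c_0$. We compare $Q=\gamma$ with
$$Q_S:=\tfrac12\mathcal N(0,I+\tau S)+\tfrac12\mathcal N(0,I-\tau S),$$
which has the same mean and covariance.

*Separation.* Let $\Pi_\pm$ project onto the two eigenspaces of $S$. The function $h(x):=\|\Pi_+x\|-\|\Pi_-x\|$ is $\sqrt2$-Lipschitz. The Gaussian Poincaré inequality gives $\mathbb E_\gamma|h|\le\sqrt2$. It also gives $|\mathbb Eh|\ge\tau\sqrt{d/2-1}$ under either component of $Q_S$. Testing against $|h|$,
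$$W_2(\gamma,Q_S)\ge\frac{\tau\sqrt{d/2-1}-\sqrt2}{\sqrt2}.$$
So $W_2^2(\gamma,Q_S)\gtrsim c_0d/\sqrt n$ whenever $n\le cd^2$, for $c$ small enough in terms of $c_0$.

*Indistinguishability.* Let $S'$ be an independent copy of $S$, and put $t_j:=\mathrm{Tr}((SS')^j)$, so that $|t_j|\le d$. Gaussian integration gives
$$\int\frac{dQ_S}{d\gamma}\frac{dQ_{S'}}{d\gamma}\,d\gamma=\frac12\sum_\pm\det(I\pm\theta SS')^{-1/2}=e^{y}\cosh x\le e^{y+x^2/2}.$$
Here $x$ and $y$ are the sums of $\theta^jt_j/(2j)$ over odd and even $j$, respectively. We have $|x|\le\theta|t_1|/2+d\theta^3$ and $y\le\theta^2t_2/4+d\theta^4$. Since $n\ge d$,
$$1+\chi^2\big(\mathbb E_SQ_S^{\otimes n}\,\big\|\,\gamma^{\otimes n}\big)\le\mathbb E\exp\Big(\frac{c_0^2}4(t_1^2+t_2)+c_0^4+c_0^6\Big).\tag{10}$$

By invariance we may fix $S'=D$. Then $\mathbb Et_1=0$ and
$$\mathbb Et_2=d\,(\mathbb ES_{11}^2-\mathbb ES_{12}^2)\le\frac{2d}{d+2}.$$
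Both $t_1$ and $t_2$ are $4\sqrt d$-Lipschitz functions of $O$ in Frobenius norm. By concentration of measure on $SO(d)$, they are sub-Gaussian about their means with universal constants. The right side of (10) is therefore at most $1+O(c_0^2)$. For small $c_0$, the total variation distance is less than $\frac13$. ∎
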